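\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Polynomial ensembles in coefficient space]
{Transformations of polynomial ensembles\\ in coefficient space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that the eigenvalues of a unitarily invariant random Hermitian matrix
form a polynomial ensemble with integrable functions. Kuijlaars proved that
deleting the last row and column gives another polynomial ensemble, with
explicit functions. We give a short self-contained proof. When the coefficients
of the characteristic polynomial are used as coordinates, the theorem follows
from one linear change of variables and an integration over a box. The same two
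steps prove his results on restrictions of positive semidefinite matrices of
fixed rank, on Gaussian rank one modifications, and on extensions by a Gaussian
row and column.
\end{abstract}

\maketitle

\section{Polynomial ensembles}

Random real points $x_1,\dots,x_n$ form a \emph{polynomial ensemble} with
functions $f_1,\dots,f_n$ if their joint probability density is
\begin{equation}\label{PE}
  C\,\Delta_n(x)\det\left[f_k(x_j)\right]_{j,k=1}^n,
  \qquad \Delta_n(x)=\prod_{j<k}(x_k-x_j),
\end{equation}
see \cite{Kui,KS}. Throughout, $C$ is a non-zero constant that may change from
line to line. The $f_k$ are necessarily linearly independent, and another basis
of their span gives the same ensemble. As in \cite{Kui}, the real functions
$f_k$ in the hypothesis of each result are assumed to be integrable. Functions
given on $(0,\infty)$ are extended by zero. We list the points in increasing
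order, which only changes $C$.

It will be convenient to view the ensemble as a random polynomial. For
$x_1<\dots<x_n$ put
\begin{equation}\label{pj}
  p(z)=\prod_{j=1}^n(z-x_j),\qquad
  p_j(z)=\frac{p(z)}{z-x_j}=-\frac{\partial p(z)}{\partial x_j}.
\end{equation}
For real monic polynomials of a fixed degree, $dp$ (or $dq$) denotes Lebesgue
measure on the non-leading coefficients. Let $M$ be the $n\times n$ matrix whose
$j$th column lists the coefficients of $1,z,\dots,z^{n-1}$ in $p_j$, and let
$J(x)=|\det M|$. By \eqref{pj} the injective map $x\mapsto p$ has Jacobian
matrix $-M$, so that
\begin{equation}\label{dp}
  dp=J(x)\,dx .
\end{equation}
The product of the Vandermonde matrix $[x_i^{k-1}]$ with $M$ is $[p_j(x_i)]$.
This matrix is diagonal and has determinant $\pm\Delta_n(x)^2$, which gives the
classical value $J(x)=\Delta_n(x)$. Thus \eqref{PE} says exactly that $p$ has
the distribution
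\begin{equation}\label{PEcoef}
  C\det\left[f_k(x_j)\right]_{j,k=1}^n\,dp
\end{equation}
on the monic polynomials of degree $n$ with distinct real zeros.

\section{Known proofs}

Kuijlaars \cite{Kui} showed that several operations on random matrices take
polynomial ensembles to polynomial ensembles. The basic result is the
restriction theorem \cite[Theorem 3.2]{Kui}, which is Theorem \ref{main} below.
The transformation results in this paper are all known, and our purpose is to
simplify their proofs.

\subsection{Proofs through the density for a fixed spectrum}

The proof in \cite{Kui} starts from a formula of Baryshnikov
\cite[Proposition 4.2]{Bar}. If a unitarily invariant matrix has fixed
eigenvalues $x_1<\dots<x_n$, then the eigenvalues of its leading submatrix of
size $n-1$ have the density
\begin{equation}\label{Bar}
  (n-1)!\,\Delta_{n-1}(y)/\Delta_n(x)
\end{equation}
on the set where $y$ interlaces with $x$. The indicator of this set is then
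written as a determinant, and the average over $x$ is taken with Andr\'eief's
identity. For the other transformations, \cite{Kui} quotes two further densities
of this type, and treats multiple zero eigenvalues by two limiting arguments.

The shortest elementary derivation of \eqref{Bar} that we know from the
literature is the one presented by Forrester and Zhang \cite[Section 2.1]{FZ},
following \cite{Bar,FR}. There the $y_j$ are the zeros of a random rational
function. One expresses its residues in terms of the zeros, differentiates, and
evaluates the Jacobian by Cauchy's determinant formula. Rank one perturbations
and multiple eigenvalues are treated along the same lines in \cite{FR,FZ}.

\subsection{Proofs through integrals over the unitary group}

Olshanski \cite[Proposition 3.1]{Ols} deduces \eqref{Bar} from the
Harish-Chandra/Itzykson--Zuber formula, and Kuijlaars and Rom\'an \cite{KR} use
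that formula to obtain transformations of polynomial ensembles under addition.
These deductions are short, but they rest on the evaluation of the group
integral.

\subsection{Overview of the rest of the paper}

In each transformation the new characteristic polynomial $q$ is an affine
function of some random weights $w_j$. For a restriction it is
$q=\sum_j w_jp_j$, which by \eqref{pj} is minus the derivative of $p$ in the
direction $w$. So the maps $x\mapsto p$ and $w\mapsto q$ are governed by the
same matrix $M$, and
\begin{equation}\label{exchange}
  dp\,dw=dx\,dq .
\end{equation}
This identity lets us integrate the determinant in \eqref{PEcoef} with respect
to $dx$ over a box, and the result is again of the form \eqref{PEcoef}.

Compared with the proof obtained by combining \cite{FZ} and \cite{Kui}, this
removes the Jacobian of the residues, Cauchy's determinant, the interlacing
determinant and Andr\'eief's identity. We quote no eigenvalue density or group
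integral, and multiple zero eigenvalues need no limiting argument. The only
Jacobian to be evaluated is $J$, which was done in Section 1.

The separate ingredients have been used before. Integration over the
coefficients of interlacing polynomials is Anderson's idea, from his proof of
the Selberg integral \cite{And}, and Lemma \ref{lemA} is in substance his change
of variables. Forrester and Rains \cite{FR} connected his work with random
matrices. The expression for $q$ with $w$ uniform on a simplex is also the
starting point in \cite{FZ}, and it is spelled out by Baryshnikov in
\cite{Bar2}. Olshanski integrates a determinant of splines over an interlacing
box in \cite[proof of Theorem 3.3]{Ols}. What we add is the use of
\eqref{PEcoef} for both the given and the transformed ensemble, so that
\eqref{exchange} leads directly from one to the other.

Section \ref{sec:restr} proves the restriction theorem. Sections
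\ref{sec:psd}--\ref{sec:ext} apply the argument to the other transformations
established in \cite{Kui}.

\section{Matrix restrictions}\label{sec:restr}

On the hyperplane $w_1+\dots+w_n=1$ we write $dw$ for Lebesgue measure in any
$n-1$ of the coordinates. The choice of coordinates does not affect the measure.

\begin{lemma}\label{lemA}
Let $n\ge2$ and fix $x_1<\dots<x_n$. The map $w\mapsto q=\sum_j w_jp_j$ is a
bijection from the hyperplane $\sum_j w_j=1$ onto the monic polynomials of
degree $n-1$, and $dq=J(x)\,dw$. All $w_j$ are positive if and only if the zeros
of $q$ are real and satisfy
\begin{equation}\label{intA}
  x_1<y_1<x_2<\dots<y_{n-1}<x_n .
\end{equation}
\end{lemma}

\begin{proof}
On $\mathbb R^n$ the map is linear with matrix $M$, so it is invertible and
multiplies volume by $J(x)$. It takes the coordinate $s=\sum_j w_j$ to the
coefficient of $z^{n-1}$. Hence it multiplies volume on the slice $s=1$ by the
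same factor.

Since $q(x_j)=w_jp_j(x_j)$, we have $w_j>0$ exactly when $q(x_j)$ has the sign
$(-1)^{n-j}$. These signs force a zero of $q$ into each of the $n-1$ gaps
between the $x_j$. Conversely, they follow from \eqref{intA}.
\end{proof}

We also use the following formula. Let $-\infty\le t_0<\dots<t_n\le\infty$, and
let $F_k$ be a primitive of a function $\varphi_k$ that is integrable on
$(t_0,t_n)$. Then
\begin{equation}\label{box}
\begin{aligned}
  \int_{t_0}^{t_1}\!dx_1\cdots\int_{t_{n-1}}^{t_n}\!dx_n\,
     \det\left[\varphi_k(x_j)\right]_{j,k=1}^n
  &=\det\left[F_k(t_j)-F_k(t_{j-1})\right]_{j,k=1}^n\\
  &=\det\left[\,1,\ F_1(t_j),\ \dots,\ F_n(t_j)\,\right]_{j=0}^n .
\end{aligned}
\end{equation}
The first equality holds because each variable occurs in only one row. For the
second, take differences of consecutive rows in the last determinant.

\begin{theorem}[{\cite[Theorem 3.2]{Kui}}]\label{main}
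Let $n\ge2$, and let the eigenvalues of a random $n\times n$ Hermitian matrix
$X$ form a polynomial ensemble with integrable functions $f_1,\dots,f_n$. Let
$U$ be an independent Haar unitary matrix, and obtain $Y$ by deleting the last
row and column of $UXU^*$. Then the eigenvalues of $Y$ form a polynomial
ensemble with functions
\begin{equation}\label{gA}
  g_k(y)=\int_{-\infty}^y\tilde f_k(x)\,dx,\qquad k=1,\dots,n-1.
\end{equation}
Here $\tilde f_1,\dots,\tilde f_{n-1}$ is any basis of the space of linear
combinations of $f_1,\dots,f_n$ that have integral zero.
\end{theorem}

\begin{proof}
By conditioning on $X$ and using the invariance of Haar measure, we may take
$X=\diag(x_1,\dots,x_n)$. Cramer's rule for the last diagonal entry of
$(z-UXU^*)^{-1}=U(z-X)^{-1}U^*$ gives
\begin{equation}\label{cramer}
  q(z):=\det(z-Y)=\det(z-X)\sum_j\frac{w_j}{z-x_j},\qquad w_j=|U_{nj}|^2,
\end{equation}
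that is, $q=\sum_jw_jp_j$. A row of $U$ is distributed as a normalized complex
Gaussian vector. So $w$ is distributed as a vector of independent standard
exponential variables divided by their sum. Their joint density depends only on
that sum, and therefore $w$ is uniform on the simplex $w_j>0$, $\sum_jw_j=1$. It
is independent of $x$.

By \eqref{dp} and Lemma \ref{lemA} we have $dp\,dw=J(x)\,dx\,dw=dx\,dq$. The
joint distribution is thus
\[
  C\det\left[f_k(x_j)\right]\,dp\,dw=C\det\left[f_k(x_j)\right]\,dx\,dq
\]
on the set \eqref{intA}. For fixed $q$ this set is the box $y_{j-1}<x_j<y_j$,
where $y_0=-\infty$ and $y_n=\infty$. By \eqref{box}, the distribution of $q$ is
\[
  C\det\left[\int_{-\infty}^{y_j}f_k(x)\,dx\right]_{j,k=1}^n dq .
\]
This is a probability measure, so the last row of the determinant is not zero.
The combinations with integral zero therefore form a space of dimension $n-1$,
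and we can change to a basis $\tilde f_1,\dots,\tilde f_{n-1},\tilde f_n$ with
$\int\tilde f_n=1$. The last row becomes $(0,\dots,0,1)$, and we are left with
$C\det[g_k(y_j)]_{j,k=1}^{n-1}\,dq$. By \eqref{PEcoef} this is the assertion.
\end{proof}

Formula \eqref{Bar} is a by-product: for fixed $x$ the uniform distribution
$(n-1)!\,dw$ equals $(n-1)!\,dq/\Delta_n(x)$, and $dq=\Delta_{n-1}(y)\,dy$.

\begin{corollary}[{\cite[Corollary 3.3]{Kui}}]
Let $n\ge2$ and $\nu\ge0$. Let the squared singular values of a random
$(n+\nu)\times n$ matrix $X$ form a polynomial ensemble with integrable
functions $f_1,\dots,f_n$ on $(0,\infty)$. If $U$ is an independent Haar unitary
matrix and $Y$ consists of the first $n-1$ columns of $XU$, then the squared
singular values of $Y$ form a polynomial ensemble with the functions \eqref{gA}.
\end{corollary}

\begin{proof}
Deleting the last row and column of $U^*(X^*X)U$ gives $Y^*Y$.
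\end{proof}

\section{Restrictions of positive semidefinite matrices}\label{sec:psd}

A zero eigenvalue of any multiplicity adds a single point to $x$. If
$0<x_1<\dots<x_n$, then
\begin{equation}\label{J0}
  J(0,x_1,\dots,x_n)=x_1\cdots x_n\,J(x).
\end{equation}

\begin{theorem}[{\cite[Theorem 4.2]{Kui}}]\label{psd}
Let $n\ge1$, $\nu\ge0$ and $m\ge n+\nu+1$. Let $X$ be a random $m\times m$
positive semidefinite matrix of rank $n$, whose positive eigenvalues form a
polynomial ensemble with integrable functions $f_1,\dots,f_n$ on $(0,\infty)$.
Let $U$ be an independent Haar unitary matrix. Then the leading submatrix of
$UXU^*$ of size $n+\nu$ has rank $n$ almost surely, and its positive eigenvalues
form a polynomial ensemble with functions
\begin{equation}\label{gpsd}
  g_k(y)=\int_0^1t^{\nu}(1-t)^{m-n-\nu-1}f_k\left(\frac yt\right)\frac{dt}{t},
  \qquad y>0 .
\end{equation}
\end{theorem}

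\begin{proof}
Put $a=m-n$ and take $X=\diag(x_1,\dots,x_n,0,\dots,0)$. Let $Y$ be the leading
submatrix of $UXU^*$ of size $m-1$. Cramer's rule, used as in \eqref{cramer},
gives
\[
  \det(z-Y)=z^{a-1}q(z),\qquad q=w_0\,p+\sum_{j=1}^nw_j\,zp_j,
\]
where $w_j=|U_{mj}|^2$ for $1\le j\le n$ and $w_0=1-w_1-\dots-w_n$. The vector
$(|U_{mj}|^2)_{j=1}^m$ is uniform on a simplex. Given its first $n$ entries, the
others range over a simplex of dimension $a-1$ scaled by $w_0$. So $w$ has the
distribution $Cw_0^{a-1}\,dw$.

Apply Lemma \ref{lemA} to the points $0,x_1,\dots,x_n$. The condition that all
weights are positive becomes $0<y_1<x_1<\dots<y_n<x_n$, so $Y$ has rank $n$. By
\eqref{J0} we have $dp\,dw=dx\,dq/(x_1\cdots x_n)$. Moreover
$w_0=q(0)/p(0)=\prod_j(y_j/x_j)$. The joint distribution is therefore
\[
  C\det\left[f_k(x_j)\right]w_0^{a-1}\,dp\,dw
  =C\prod_{j=1}^ny_j^{a-1}\,\det\left[h_k(x_j)\right]\,dx\,dq,
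\]
where $h_k(x)=x^{-a}f_k(x)$. Use \eqref{box} with the endpoints
$y_1,\dots,y_n,\infty$ and with primitives that vanish at $\infty$. It shows
that the $y_j$ form a polynomial ensemble, and that the functions have changed
according to
\[
  x^ah_k(x)\ \longmapsto\ y^{a-1}\int_y^\infty h_k(x)\,dx .
\]

By Fubini's theorem the new functions have $L^1$ norm at most $\|f_k\|_1/a$.
The distribution of $Y$ is invariant under unitary conjugation, because
$\diag(V,1)\,U$ is Haar distributed for every unitary $V$. We may therefore
repeat the step. After $d=a-\nu$ steps, $h_k$ has been integrated $d$ times and
the functions are
\[
  y^{\nu}\int_y^\infty\frac{(x-y)^{d-1}}{(d-1)!}\,x^{-a}f_k(x)\,dx .
\]
The substitution $x=y/t$ turns this into $g_k(y)/(d-1)!$.
\end{proof}

As observed in \cite{Kui}, this contains the following result of Kieburg,
Kuijlaars and Stivigny \cite[Corollary 2.4]{KKS}.

\begin{corollary}
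Let $1\le n\le l\le m$, $\nu\ge0$ and $m\ge n+\nu+1$. Let $T$ be the upper left
$(n+\nu)\times l$ block of an $m\times m$ Haar unitary matrix $U$. Let $X$ be an
independent $l\times n$ matrix whose squared singular values form a polynomial
ensemble with integrable functions $f_1,\dots,f_n$ on $(0,\infty)$. Then the
squared singular values of $TX$ form a polynomial ensemble with the functions
\eqref{gpsd}.
\end{corollary}

\begin{proof}
The leading submatrix of $U\diag(XX^*,0)\,U^*$ of size $n+\nu$ is $(TX)(TX)^*$.
\end{proof}

\section{Rank one modification}\label{sec:rank}

A \emph{standard complex Gaussian vector} $v$ is one whose entries have
independent $N(0,1/2)$ real and imaginary parts. Its distribution is unitarily
invariant, so in this section and the next we may again take $X$ diagonal. The
weights $w_j=|v_j|^2$ are independent standard exponential variables. From now
on $dw$ is Lebesgue measure in all the weights.

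\begin{lemma}\label{lemB}
Fix $x_1<\dots<x_n$. The map $w\mapsto q=p-\sum_jw_jp_j$ is a bijection from
$\mathbb R^n$ onto the monic polynomials of degree $n$, and $dq=J(x)\,dw$. All
$w_j$ are positive if and only if the zeros of $q$ are real and satisfy
$x_1<y_1<\dots<x_n<y_n$.
\end{lemma}

\begin{proof}
The map is affine with linear part $-M$. We have $w_j>0$ exactly when $q(x_j)$
has the sign $(-1)^{n+1-j}$. Since $q$ is positive near $+\infty$, these signs
are equivalent to the stated interlacing.
\end{proof}

\begin{proposition}[{\cite[Proposition 5.1]{Kui}}]\label{rank1}
Let the eigenvalues of a random $n\times n$ Hermitian matrix $X$ form a
polynomial ensemble with integrable functions $f_1,\dots,f_n$, and let $v$ be an
independent standard complex Gaussian vector. Then the eigenvalues of $X+vv^*$
form a polynomial ensemble with functions
\[
  g_k(y)=e^{-y}\int_{-\infty}^ye^xf_k(x)\,dx=\int_0^\infty e^{-t}f_k(y-t)\,dt .
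\]
\end{proposition}

\begin{proof}
The characteristic polynomial of $X+vv^*$ is
\[
  q=p\cdot\left(1-v^*(z-X)^{-1}v\right)=p-\sum_jw_jp_j ,
\]
and taking traces gives $\sum w_j=\sum y_j-\sum x_j$. By Lemma \ref{lemB} the
joint distribution is
\[
  C\det\left[f_k(x_j)\right]e^{-\sum w_j}\,dp\,dw
  =C\prod_{j=1}^ne^{-y_j}\,\det\left[e^{x_j}f_k(x_j)\right]\,dx\,dq
\]
on the interlacing set. Apply \eqref{box} with the endpoints
$-\infty,y_1,\dots,y_n$ and with primitives that vanish at $-\infty$.
\end{proof}

\begin{proposition}[{\cite[Proposition 5.2]{Kui}}]\label{rank2}
Let $n,\nu\ge1$. Let $X$ be a random positive semidefinite matrix of size
$n+\nu$ and rank $n$, whose positive eigenvalues form a polynomial ensemble with
integrable functions $f_1,\dots,f_n$ on $(0,\infty)$. Let $v$ be an independent
standard complex Gaussian vector. Then $X+vv^*$ has rank $n+1$ almost surely,
and its positive eigenvalues form a polynomial ensemble with functions
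\[
  g_1(y)=y^{\nu-1}e^{-y},\qquad g_{k+1}(y)=y^{\nu-1}e^{-y}F_k(y),
  \quad k=1,\dots,n,
\]
on $(0,\infty)$, where $F_k$ is any primitive of $x^{-\nu}e^xf_k(x)$.
\end{proposition}

\begin{proof}
Take $X=\diag(x_1,\dots,x_n,0,\dots,0)$. The weight $w_0=\sum_{j>n}|v_j|^2$ has
density $Cw_0^{\nu-1}e^{-w_0}$, and the characteristic polynomial of $X+vv^*$ is
$z^{\nu-1}q$ with
\[
  q=zp-w_0\,p-\sum_{j=1}^nw_j\,zp_j .
\]
Here $w_0=-q(0)/p(0)=\prod y_j/\prod x_j$ and
$w_0+\dots+w_n=\sum y_j-\sum x_j$. By \eqref{J0} and Lemma \ref{lemB} for the
points $0,x_1,\dots,x_n$, the joint distribution is
\[
  C\prod_{j=1}^{n+1}y_j^{\nu-1}e^{-y_j}\,
  \det\left[x_j^{-\nu}e^{x_j}f_k(x_j)\right]\,dx\,dq
\]
on the set $0<y_1<x_1<\dots<x_n<y_{n+1}$. Apply \eqref{box} with the endpoints
$y_1,\dots,y_{n+1}$.
\end{proof}

Appending a row $v^*$ to a rectangular matrix $X$ adds $vv^*$ to $X^*X$, and
appending a column $v$ adds $vv^*$ to $XX^*$. As in \cite[Section 5]{Kui},
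Propositions \ref{rank1} and \ref{rank2} can therefore also be read as
statements about squared singular values.

\section{Matrix extensions}\label{sec:ext}

The last transformation raises the degree of the characteristic polynomial, and
one more variable is needed.

\begin{lemma}\label{lemC}
Fix $x_1<\dots<x_n$. The map $(c,w)\mapsto q=(z-c)p-\sum_jw_jp_j$ is a bijection
from $\mathbb R^{n+1}$ onto the monic polynomials of degree $n+1$, and
$dq=J(x)\,dc\,dw$. All $w_j$ are positive if and only if the zeros of $q$ are
real and satisfy $y_1<x_1<\dots<x_n<y_{n+1}$.
\end{lemma}

\begin{proof}
The map is affine. Its linear part is block triangular with diagonal blocks $-1$
and $-M$, because $p$ is monic of degree $n$ and the $p_j$ have lower degree.
Again $w_j>0$ exactly when $q(x_j)$ has the sign $(-1)^{n+1-j}$. Since $q$ is
positive near $+\infty$ and has the sign $(-1)^{n+1}$ near $-\infty$, these
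signs are equivalent to the stated interlacing.
\end{proof}

\begin{proposition}[{\cite[Proposition 6.2]{Kui}}]
Let the eigenvalues of a random $n\times n$ Hermitian matrix $X$ form a
polynomial ensemble with integrable functions $f_1,\dots,f_n$. Let $v$ be a
standard complex Gaussian vector and $c$ a real $N(0,1)$ variable, with $X$, $v$
and $c$ independent. Then the eigenvalues of
\[
  Y=\begin{pmatrix}X&v\\ v^*&c\end{pmatrix}
\]
form a polynomial ensemble with functions
\[
  g_1(y)=e^{-y^2/2},\qquad
  g_{k+1}(y)=e^{-y^2/2}\int_0^ye^{x^2/2}f_k(x)\,dx,\quad k=1,\dots,n .
\]
\end{proposition}

\begin{proof}
The Schur complement formula gives $q=\det(z-Y)=(z-c)p-\sum_jw_jp_j$, and
computing $\Tr Y^2$ gives $c^2+2\sum w_j=\sum y_j^2-\sum x_j^2$. By Lemma
\ref{lemC} the joint distribution is
\begin{multline*}
  C\det\left[f_k(x_j)\right]e^{-c^2/2-\sum w_j}\,dp\,dc\,dw\\
  =C\prod_{j=1}^{n+1}e^{-y_j^2/2}\,
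     \det\left[e^{x_j^2/2}f_k(x_j)\right]\,dx\,dq
\end{multline*}
on the interlacing set. Apply \eqref{box} with the endpoints
$y_1,\dots,y_{n+1}$.
\end{proof}

\end{document}
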